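\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[How much memory loss prevents chaos]{How much memory loss prevents chaos in congestion games: a phase transition and its limit law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a population that learns in a two-resource congestion game by Experience-Weighted Attraction, with intensity of choice $a$ and memory loss $\sigma$. Call a game regular if almost every trajectory converges to one cycle. Call it stochastic if almost every trajectory has a positive Lyapunov exponent and is distributed according to an absolutely continuous invariant measure. We prove that, as $a\to\infty$, all but a vanishing share of games are of one of these two types, and that the transition between them takes place when $\sigma$ is of order $(\log a)/a$. For $\sigma=\kappa(\log a)/a$ the share of regular games tends to
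\[
P(\kappa)=\frac{6}{\pi^2}\left[\operatorname{Li}_2\Big(\frac{\kappa}{\kappa+2}\Big)-\frac1\kappa\log^2\Big(1+\frac\kappa2\Big)\right],
\]
and the share of stochastic games tends to $1-P(\kappa)$. We also find the limit distribution of the periods. Finally, we show that any fixed memory loss makes most trajectories asymptotically periodic at large $a$ in generic congestion games with any number of resources and with heterogeneous agents.
\end{abstract}

\maketitle

\section{Introduction}

Congestion games \cite{Ros} are a standard setting in which learning is expected to reach equilibrium. This expectation fails when agents react strongly to small differences in costs. Already with two resources, the Multiplicative Weights Update (MWU) becomes Li-Yorke chaotic at large learning rates \cite{PPP,CFMP}. MWU agents, however, remember the whole past, while behavioral models such as Experience-Weighted Attraction (EWA) let them discount it \cite{CH,GF}.

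Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras \cite{BCFMP} asked whether such discounting restores predictability. Their model has an intensity of choice $a$, a memory loss $\sigma$, and a Nash equilibrium $b\in(0,1)$ that specifies the game. For large $a$ they found an almost globally attracting orbit of period two when $\frac{1-\sigma}{2-\sigma}<b<\frac1{2-\sigma}$, and Li-Yorke chaos outside the closure of this interval. The interval has length $\sigma/(2-\sigma)$. By this criterion, agents must discard two thirds of their experience in every round to make half of all games predictable.

Li-Yorke chaos can be confined to a set of initial conditions of measure zero, so it does not determine what a population is seen to do. In which games is a typical trajectory chaotic? In which does it settle on a cycle? How much memory loss is needed to pass from the first situation to the second?

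{\bf Our results.} We answer these questions in the limit of large intensity of choice, for a game $b$ drawn uniformly from $(0,1)$. The answer depends only on
\[
\kappa=\frac{a\sigma}{\log a}.
\]
With probability $P(\kappa)+o(1)$ a single cycle attracts almost every trajectory. With probability $1-P(\kappa)+o(1)$ almost every trajectory is chaotic (Theorem~\ref{main}). The function $P$ increases from $0$ to $1$, with $P(1)\approx0.12$, $P(10)\approx0.50$ and $P(100)\approx0.85$. Thus a memory loss of about $10(\log a)/a$ already makes half of all games predictable, while a memory loss of smaller order leaves nearly all of them observably chaotic. The cycles have periods of order $1/\sigma$, with an explicit limit distribution.

For fixed $\sigma>0$, the chaos found in \cite{BCFMP} is eventually confined to a null set of initial conditions, for every $b$ outside a set of Hausdorff dimension zero (Corollary~\ref{fixed}). The authors of \cite{BCFMP} leave open what memory loss does when there are more resources or several types of agents. We show that it still removes chaos for most initial conditions, in every such game with generic constant terms in the costs (Theorem~\ref{many}).

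The scale $(\log a)/a$ arises as follows. The learning map is close to a piecewise contraction, except in a layer of width about $2(\log a)/a$ around indifference, where it expands. The contraction has a cycle whose points are typically at distances of order $\sigma$ from each other. If this cycle misses the layer, it survives and attracts almost everything. Otherwise every trajectory keeps returning to the layer, and we prove that expansion then prevails for most $b$.

\section{Related literature}

{\bf Chaos in games.} Li-Yorke chaos in congestion games was proved in \cite{PPP,CFMP,FTRL}, and with memory loss in \cite{BCFMP}. Two later papers study typical trajectories when $\sigma=0$. In \cite{Rot} it is shown that each rational $b$ is regular for large $a$, and Proposition~\ref{regular} adapts the idea of that proof. In \cite{Nat} both cycles and absolutely continuous measures are exhibited, and it is suggested that almost every parameter shows one of these behaviors, as in Lyubich's theorem for quadratic maps \cite{Lyu}. Theorem~\ref{main} proves an asymptotic form of this dichotomy, with or without memory loss, and gives the proportions.

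{\bf Piecewise contractions.} The best-response limit of the model is the Nagumo-Sato map \cite{NS}, also called the contracted rotation. Its mode-locking intervals, and the fact that their complement has dimension zero, are known \cite{Hata,DH,LN}. We rederive what we need in Lemma~\ref{plateaus}. The smooth map coincides, up to coordinates, with the chaotic neuron of \cite{ATT}, so Theorem~\ref{main} applies to that model too. Gaiv\~ao and Pires \cite{GP} prove generic asymptotic periodicity for classes of multidimensional piecewise contractions. The proof of Theorem~\ref{many} follows the same general route and uses the multiplicity method of \cite{Buz,KR}.

{\bf Abundance of stochastic parameters.} Stochastic behavior on parameter sets of positive measure goes back to Jakobson \cite{Jak} and to Benedicks and Carleson \cite{BC}. Takahasi \cite{Tak} obtained asymptotically full measure for circle maps that expand strongly away from their critical points. Our maps contract on almost the whole interval and take an unbounded time to return to the expanding part, so we give a direct proof. We borrow the binding argument from \cite{BC}, and the distortion and transversality sums from \cite{Tsu,GS}. Our exclusion rule constrains only the first entry of a critical orbit at each scale, which avoids large deviation estimates.

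\section{Model}

\subsection{The game and the learning rule}

A continuum of agents chooses between two resources whose costs are proportional to their loads. Let $b\in(0,1)$ be the equilibrium share of the first resource. Under EWA with intensity of choice $a>0$ and memory loss $\sigma\in[0,1)$, the actual share evolves by the map \cite{BCFMP}
\[
f_{ab\sigma}(x)=\frac{x^{1-\sigma}}{x^{1-\sigma}+(1-x)^{1-\sigma}\exp(a(x-b))},\qquad x\in(0,1).
\]
The case $\sigma=0$ is MWU. We write $|A|$ for the Lebesgue measure of $A$, and ``almost every'' refers to this measure unless stated otherwise.

\begin{definition}
Given $a$ and $\sigma$, the game $b$ is \emph{regular} if a hyperbolic attracting periodic orbit of $f_{ab\sigma}$ attracts almost every point. It is \emph{stochastic} if there are finitely many ergodic absolutely continuous invariant probability measures such that almost every trajectory is equidistributed with respect to one of them and has a positive Lyapunov exponent. We denote these two disjoint sets of games by $\mathcal R_{a\sigma}$ and $\mathcal S_{a\sigma}$.
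\end{definition}

\subsection{The conjugate map}

We fix $\sigma_*<1$ and assume that $\sigma\le\sigma_*$ and that $a$ is large. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\sigma_*$. Put
\[
\lambda=1-\sigma,\qquad t=ab,\qquad \ell=\log a .
\]
In the coordinate $u=\log\frac{1-x}{x}$, the learning map and its best-response approximation are
\[
G(u)=\lambda u+\frac{a}{1+e^u}-t,\qquad H(u)=\lambda u+a\mathbf 1[u<0]-t .
\]
The map $G$ has two nondegenerate critical points $\pm c$, where $4\lambda\cosh^2(c/2)=a$. They do not depend on $b$, and $c=\ell+O(1)$. With $E(u)=\cosh^2(c/2)/\cosh^2(u/2)$ we have $G'=\lambda(1-E)$, $(\log E)'=-\tanh(u/2)$, and
\begin{equation}\label{basic}
\tfrac14e^{c-|u|}\le E(u)\le4e^{c-|u|},\qquad |G(u)-H(u)|\le4e^{c-|u|}.
\end{equation}

The interval $X=[-t,a-t)$ is invariant under $H$ and absorbs all its orbits. In all cases considered below $\min(t,a-t)>c$. Then the same holds for $G$, and the unique fixed point of $G$ lies in $(-c,c)$.

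The Schwarzian derivative of $G$ is negative \cite{BCFMP}. An unbounded component of an immediate basin would be invariant and would reach the fixed point, so it would contain a critical point. By Singer's theorem, therefore, every non-repelling periodic orbit attracts a critical point. We will use two consequences of the general theory.

\begin{enumerate}
\item[(A)] If both critical points are attracted to the same hyperbolic attracting periodic orbit, then so is almost every point. This follows from Ma\~n\'e's theorem, see \cite[Chapter III]{MS}.
\item[(B)] Suppose that $|(G^n)'(v)|\to\infty$ for both critical values $v$. Then all periodic orbits are repelling. By \cite{BRSS}, there is $C=C(G)$ such that $|X\cap G^{-n}(A)|\le C|A|^{1/3}$ for all $n$ and all Borel sets $A$. By \cite{SV}, $X$ is, up to a null set, a finite union of completely invariant sets on each of which $G$ is ergodic with respect to Lebesgue measure.
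\end{enumerate}

\section{Results}

\subsection{The phase transition}

For $\kappa>0$ and $z\in(0,\infty]$ let
\[
P(\kappa,z)=\frac6{\pi^2}\int_0^z x\left(\frac1{e^x-1}-\frac2\kappa\right)_+dx,\qquad P(\kappa)=P(\kappa,\infty),\qquad P(0)=0 .
\]
The integrand vanishes beyond $\log(1+\kappa/2)$, and $\int_0^z\frac{x\,dx}{e^x-1}=\operatorname{Li}_2(1-e^{-z})$. This gives the formula in the abstract. The function $P$ is continuous and strictly increasing, and it tends to $1$ at infinity.

\begin{theorem}\label{main}
Let $\kappa=a\sigma/\log a$. As $a\to\infty$, uniformly in $\sigma\in[0,\sigma_*]$,\footnote{The proof gives these estimates for both inner and outer measure.}
\[
|\mathcal R_{a\sigma}|=P(\kappa)+O\big((\log a)^{-1/40}\big),\qquad
|\mathcal S_{a\sigma}|=1-P(\kappa)+O\big((\log a)^{-1/40}\big).
\]
Moreover, if $0<\sigma\le1/\log a$, then for every $z>0$ the regular games whose cycle has period at most $z/\sigma$ have measure $P(\kappa,z)+O((\log a)^{-1/40})$.
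\end{theorem}

\begin{corollary}
Let $\sigma=\sigma(a)\le\sigma_*$. The share of regular games tends to $1$ if and only if $a\sigma/\log a\to\infty$. The share of stochastic games tends to $1$ if and only if $a\sigma/\log a\to0$.
\end{corollary}

When $\sigma\to0$ and $\kappa\to\infty$ with $\sigma\le1/\log a$, the period multiplied by $\sigma$ has the limit density $\frac6{\pi^2}\frac{x}{e^x-1}$. Lowering $\kappa$ destroys the long cycles first, and the games that lose their cycle become stochastic.

The proof occupies the next four subsections. We first compute how often the cycle of $H$ misses the layer $[-c,c]$, and show that these games are regular. For the other games we describe the first return map to the layer, and then exclude a small set of parameters.

\subsection{Cycles of the best-response map}

Identify $X$ with the circle $\R/a\mathbb Z$ by $x=u+t$. Then $H$ has the strictly increasing lift
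\begin{equation}\label{lift}
\widetilde H_t(x)=\lambda x+\sigma a\lfloor x/a\rfloor-\lambda t .
\end{equation}
In this subsection and the next one $\sigma>0$. For $q\ge2$ put
\[
g_q=\frac{\sigma\lambda^{q-2}}{1-\lambda^q}\le\frac1{q-1}.
\]

\begin{lemma}\label{plateaus}
There are disjoint open intervals $I_{p/q}\subset(0,1)$, indexed by the reduced fractions in $(0,1)$, of lengths $\sigma g_q$ and of total length $1$, with the following properties. For $b\in I_{p/q}$ the map $H$ has a periodic orbit
\[
o_0<\dots<o_{p-1}<0<o_p<\dots<o_{q-1},\qquad H(o_j)=o_{j-p},
\]
with indices modulo $q$. It maps the arc $[o_j,o_{j+1})$ of the circle into $[o_{j-p},o_{j-p+1})$. Each arc has length at most $a\sigma/(1-\lambda^q)$, and $o_j-o_{j-1}\ge ag_q$ for $1\le j<q$, with equality for $j=p$. The \emph{margin} $m(b)=\min_j|o_j|$ satisfies
\begin{equation}\label{margin}
|\{b\in I_{p/q}:m(b)>r\}|=\sigma(g_q-2r/a)_+\qquad(r\ge0).
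\end{equation}
\end{lemma}

\begin{proof}
For $0\le j<q$ let
\[
z_j=\sum_{k\ge1}\lambda^{k-1}\mathbf 1[(j+kp)\bmod q<p]=\sigma\sum_{k\ge1}\lambda^{k-1}\Big\lfloor\frac{j+kp}q\Big\rfloor ,
\]
where the second form comes from summation by parts. The first form gives $z_{j-p}=\lambda z_j+\mathbf 1[j<p]$. The second gives $z_j-z_{j-1}=\sigma\lambda^{k-1}/(1-\lambda^q)$ for $1\le j<q$, where $k\in\{1,\dots,q-1\}$ is determined by $q\mid j+kp$. For $j=p$ we have $k=q-1$.

Set $I_{p/q}=(\sigma z_{p-1},\sigma z_p)$ and $o_j=a(z_j-b/\sigma)$. This is the required orbit, and \eqref{margin} follows. The remaining arc has length $a\sigma\lambda^{q-1}/(1-\lambda^q)$. Since the lift \eqref{lift} is increasing, arcs are mapped as claimed and the rotation number is unique, so the intervals are disjoint. Their total length is $1$ by the identity $\sum_{q\ge1}\varphi(q)\lambda^q/(1-\lambda^q)=\lambda/\sigma^2$, where $\varphi$ is Euler's function.
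\end{proof}

Put $M=\ell^{1/30}$. Call $b$ \emph{typical} if $b\in I_{p/q}$ with
\[
1/M\le\sigma q\le\log M\qquad\text{and}\qquad|m(b)-\ell|>2\ell/M .
\]
Let $\Omega_+$ and $\Omega_-$ be the sets of typical $b$ with $m(b)>\ell$ and $m(b)<\ell$, respectively.

\begin{lemma}\label{count}
Up to errors $O(\ell^{-1/40})$, we have $|\Omega_+|=P(\kappa)$ and $|\Omega_-|=1-P(\kappa)$, and $|\Omega_-|=0$ if $\kappa>M$. If $\sigma\le1/\ell$, the part of $\Omega_+$ with $\sigma q\le z$ has measure $P(\kappa,z)$, with the same error.
\end{lemma}

\begin{proof}
Each denominator carries measure $\varphi(q)\sigma g_q\le\sigma$, so those with $\sigma q<1/M$ carry at most $1/M$. Those with $\sigma q>\log M$ carry $O(\sum\sigma^2qe^{-\sigma q})=O(M^{-1}\log M)$. If the condition $|m(b)-\ell|\le2\ell/M$ holds somewhere in $I_{p/q}$, then $ag_q\ge\ell$, and by \eqref{margin} it holds on a fraction at most $8/M$ of that interval. Thus the games that are not typical have measure $O(M^{-1}\log M)$.

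If $\kappa>M$, then \eqref{margin} gives
\[
|\Omega_-|\le\sum_{\sigma q\le\log M}2q\sigma\ell/a=O(M^{-1}\log^2M).
\]
The same bound holds for $1-P(\kappa)=\frac6{\pi^2}\int_0^\infty x\min\big(\frac1{e^x-1},\frac2\kappa\big)dx$.

Now let $\sigma\le1/\ell$, which covers the case $\kappa\le M$. Up to $O(M^{-1}\log M)$, the part of $\Omega_+$ with $\sigma q\le z$ has measure
\[
\sigma^2\sum_{1/M\le\sigma q\le\min(z,\log M)}\varphi(q)\Big(\frac{g_q}\sigma-\frac2\kappa\Big)_+ .
\]
In this range $g_q/\sigma=(1+O(\sigma\log M))/(e^{\sigma q}-1)$, and the function $(\frac1{e^x-1}-\frac2\kappa)_+$ is decreasing and at most $M$. Partial summation with $\sum_{q\le y}\varphi(q)=3y^2/\pi^2+O(y\log y)$ turns the sum into the corresponding integral, with error $O(M\ell^{-1}\log^2\ell)$. The omitted parts of the integral are $O(M^{-1}\log M)$.
\end{proof}

\subsection{Regular games}

\begin{proposition}\label{regular}
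If $b\in I_{p/q}$ and $m(b)\ge c+\log\frac{100}{1-\lambda^q}$, then $b$ is regular with period $q$. In particular, this holds for every $b\in\Omega_+$.
\end{proposition}

\begin{proof}
Write $m=m(b)$, $\eps=1-\lambda^q$ and $K_+=[c,o_p+1]$. We claim that for $x\in K_+$ and $1\le k\le q$,
\begin{equation}\label{trap}
-\lambda^k(o_p-c)-\eps\le G^k(x)-H^k(o_p)\le\lambda^k+\eps .
\end{equation}
Since $G$ increases on $K_+$, we have $H(c)\le G(x)\le H(o_p+1)+4e^{c-m}$. Suppose that \eqref{trap} holds for some $k<q$, and let $H^k(o_p)=o_j$. If $j>p$, then $G^k(x)\ge o_j-o_p\ge(j-p)(o_p+m)$. If $j<p$, then $G^k(x)\le o_j+2\le-(p-j)m+2$. Hence $G^k(x)$ has the sign of $o_j$, lies outside $K_+$, and satisfies $|G^k(x)|\ge|j-p|m-2>c$. Each $j$ occurs once. By \eqref{basic}, the errors made by replacing $G$ with $H$ therefore add up to at most
\[
4e^{c-m}+8\sum_{i\ge1}e^{c+2-im}\le100e^{c-m}\le\eps .
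\]
This proves \eqref{trap} by induction.

For $k=q$ we get $G^q(K_+)\subset K_+$. The orbits involved stay where $0\le G'<\lambda$, so $G^q$ contracts $K_+$. Thus a hyperbolic attracting orbit of period $q$ attracts $K_+$. By symmetry the same is true for $K_-=[o_{p-1}-1,-c]$. The same sum of errors shows that $|G^k(o_p)-H^k(o_p)|\le\eps$ for $k\le q$. So the orbit of $o_p$ enters $K_-$, and the two cycles coincide. Now apply (A).

For $b\in\Omega_+$ we have $1-\lambda^q\ge1/(2M)$ and $m-c\ge\ell/M$, so the hypothesis holds.
\end{proof}

\begin{corollary}\label{fixed}
For each $\sigma\in(0,1)$ there is a closed set of Hausdorff dimension zero such that every game outside it is regular for all sufficiently large $a$.
\end{corollary}

\begin{proof}
The intervals $I_{p/q}$ do not depend on $a$, and for fixed $b\in I_{p/q}$ the margin is proportional to $a$. So Proposition~\ref{regular} applies for large $a$. The complement of the intervals with $q\le n$ has at most $n^2$ components, and its length is exponentially small in $n$.
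\end{proof}

The period-two region of \cite{BCFMP} is the single interval $I_{1/2}$.

\subsection{Returns to the layer}

In this subsection and the next one we assume that $0\le\kappa\le M$, so that $\sigma\le M\ell/a$. If $\sigma=0$, we put $\Omega_-=(0,1)$ and $\Omega_+=\emptyset$. Let
\[
w=\sqrt\ell,\qquad\mu=\ell^{-1/4},\qquad\tau=a\ell^{-2},\qquad T=\big\lfloor\min\big(a\ell^{-2/3},\,6\sigma^{-1}\log M\big)\big\rfloor .
\]
Then $\lambda^T\ge M^{-7}\ge2\mu$ and $T/\tau+1\le\ell^2$. We will often use that $\ell^Ke^{-\eps w}\to0$ for all fixed $K,\eps>0$. The critical values are $v_\pm=G(\pm c)=H(\pm c')$, where $c'=c+1+e^{-c}$.

\begin{lemma}\label{start}
There is a Borel set $\Omega\subset\Omega_-$ with $|\Omega_-\setminus\Omega|=O(\ell^{-1/40})$ such that for $b\in\Omega$:
\begin{enumerate}
\item[(S1)] every $x\in X$ satisfies $|H^n(x)|\le c$ for some $0\le n\le T$;
\item[(S2)] $\big||H^n(v_\pm)|-c\big|>10w$ for $0\le n\le T$;
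\item[(S3)] $|H^n(v_\pm)|>7\ell$ for $0\le n\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $x_0=v_\pm+t\in[0,a)$ does not depend on $t$, and $H^n(v_\pm)$ is congruent modulo $a$ to $\psi(t)=\widetilde H_t^n(x_0)-t$. By \eqref{lift}, the values of $\psi$ on $(0,a)$ lie in an interval of length $(n+1)a$, and for $t<t'$,
\[
\psi(t)-\psi(t')\ge(1+\lambda+\dots+\lambda^n)(t'-t)\ge\frac{n+1}{1+\sigma(n+1)}(t'-t).
\]
Hence $|\{b:H^n(v_\pm)\in J\}|\le(1+\sigma(n+1))|J|/a$ for every interval $J$. Summing over $n$, we see that (S2) fails on a set of measure $O(\ell^{-1/6}\log M)$ and (S3) on a set of measure $O(1/\ell)$. We remove these sets. Note that (S3) with $n=0$ gives $\min(t,a-t)>7\ell$. For (S1) there are two cases.

\emph{Case 1: $6\sigma^{-1}\log M\le a\ell^{-2/3}$.} Within $q$ steps every orbit in $X$ reaches a point $y\in[o_{p-1},o_p)$. Let $o$ be the endpoint of this arc on the same side of the discontinuity as $y$. By induction, $H^k(y)=H^k(o)+\lambda^k(y-o)$ and these two points are on the same side for all $k$. Moreover, $|y-o|\le ag_q\le2a/q\le2M^2\ell$. For $k\ge3.5\,\sigma^{-1}\log M$ their distance is therefore at most $\ell/M$. Within $q$ further steps the orbit has modulus at most $m(b)+\ell/M\le c$. The total time is at most $5.5\,\sigma^{-1}\log M+1\le T$.

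\emph{Case 2: $6\sigma^{-1}\log M>a\ell^{-2/3}$, including $\sigma=0$.} Put $N=a\ell^{-3/4}$. Let $\rho=b$ if $\sigma=0$, and $\rho=p/q$ otherwise. Remove the games for which $\|n\rho\|<1/T$ for some $1\le n\le N$, where $\|\cdot\|$ is the distance to $\mathbb Z$. For $\sigma=0$ their measure is at most $2N/T$. For $\sigma>0$ we have $q\ge1/(M\sigma)>N$, so $\|n\rho\|\ne0$. Given $n$ and $q$, at most $2q/T$ residues $p$ satisfy $0<\|np/q\|<1/T$. So the removed measure is at most
\[
\sum_{\sigma q\le\log M}\frac{2qN}{T}\,\sigma g_q=O(\ell^{-1/12}\log M).
\]

For the remaining games, Dirichlet's theorem gives coprime $k,n$ with $|n\rho-k|<1/T$ and $1\le n\le T$, and necessarily $n>N$. Any $n$ consecutive points of an orbit of the rotation by $-\rho$ lie within $1/n$ of $n$ equally spaced points. They therefore meet every arc of length $3/N$ in $\R/\mathbb Z$. For $\sigma=0$ this gives (S1), because $2c/a>3/N$. For $\sigma>0$, the arcs of Lemma~\ref{plateaus} have length at most $a(1+\log M)/q$, so $[-c,c]$ contains at least $4q/N$ consecutive ones. Along an orbit of $H$, the index of the arc divided by $q$ is rotated by $-\rho$. This gives (S1) again.
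\end{proof}

From now on $b\in\Omega$. Let
\[
W=[-c-w,c+w],\qquad d(u)=\min\big(1,\big||u|-c\big|\big).
\]
From $(\log E)'=-\tanh(u/2)$ we get $d(u)/2\le|\log E(u)|\le\big||u|-c\big|$. Since $|G''/G'|\le E/|1-E|\le1+1/|\log E|$, it follows that
\begin{equation}\label{local}
|G'|\ge d/3,\qquad|G''/G'|\le3/d,\qquad|G(u)-v_\pm|\le d(u)^2\ \text{ if }|u\mp c|<1 .
\end{equation}

\begin{lemma}\label{flight}
Let $x\in X$, and let $n\ge0$ be the first time with $G^n(x)\in W$. Then $n\le T$ and $|G^k(x)-H^k(x)|\le1$ for $k\le n$. Moreover, $0<G'(G^k(x))<1$ for $k<n$, and
\[
(G^n)'(x)\ge\mu,\qquad\sum_{k<n}\ \sup_{|z-G^k(x)|\le1}\Big|\frac{G''(z)}{G'(z)}\Big|\le1 .
\]
\end{lemma}

\begin{proof}
A point of $V=[-3\ell,3\ell]$ lies within $3\ell$ of whichever of $\pm c'$ is on the same side of the discontinuity. By (S3), its $H$-orbit follows the orbit of that point and avoids $V$ for more than $\tau$ steps. So an $H$-orbit of length $T$ visits $V$ at most $\ell^2$ times.

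Let $k\le\min(n,T)$, and suppose that $|G^i(x)-H^i(x)|\le1$ for $i<k$. Then these pairs of points have equal signs. Splitting according to whether $H^i(x)\in V$, we get
\[
\sum_{i<k}e^{c-|G^i(x)|}\le\ell^2e^{-w}+Te^{c+1-3\ell}=o(1).
\]
By \eqref{basic}, $|G^k(x)-H^k(x)|\le1$, which completes the induction. Now (S1) gives $n\le T$. The other claims follow from the displayed sum, \eqref{basic} and $\lambda^T\ge2\mu$.
\end{proof}

Let $R$ be the first return map of $G$ to $W$. By $R'(x)$ we mean the derivative of the corresponding iterate of $G$, so that $\mu|G'|\le|R'|\le|G'|$.

\begin{lemma}\label{expand}
Let $x\in W$. If $|x|\le c-\log w$, then $|R'(x)|\ge2$. Otherwise $|R(x)|\le c-8w$ and $|R'(R(x))|\ge e^{7w}$, and $G(x)$ needs more than $\tau$ steps to enter $W$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{basic}. In the second case $|G(x)-v|\le w$ for one of the critical values $v$, because $|G'(u)|\le\max(1,e^{c-|u|})$. Let $n$ be the first time with $|H^n(v)|\le c$. By (S1)--(S3), we have $\tau<n\le T$, $|H^n(v)|<c-10w$, and $|H^k(v)|>c+10w$ for $k<n$. Up to time $n$, the $H$-orbit of $G(x)$ stays within $w$ of that of $v$. By Lemma~\ref{flight}, the $G$-orbit of $G(x)$ first enters $W$ at time $n$, at a point of modulus at most $c-8w$. There $|R'|\ge\mu\lambda(e^{8w}/4-1)\ge e^{7w}$.
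\end{proof}

\subsection{Stochastic games}

Lemma~\ref{expand} provides expansion except very near the critical points. To control close returns we follow the critical orbits. For $c_*\in\{c,-c\}$ let
\[
u_i=G^{i+1}(c_*),\qquad Q_i=(G^i)'(u_0).
\]
Let $n_1<n_2<\cdots$ be the times at which $u_i\in W$, and put $n_0=-1$. For $j\ge1$ write $c_j=u_{n_j}=R^j(c_*)$ and $D_j=|Q_{n_j}|$, so that $D_{j+1}=D_j|R'(c_j)|$. The last two lemmas give $d(c_1)=1$, $n_1>\tau$, $n_j-n_{j-1}\le T+1$, and
\begin{equation}\label{D}
\mu\le D_1\le1,\qquad D_2\ge e^{6w},\qquad D_j\le|Q_i|\le D_j/\mu\quad(n_{j-1}<i\le n_j).
\end{equation}

The following lemma covers perturbations of both the initial point and the parameter.

\begin{lemma}\label{perturb}
Let $n=n_j$ and $D_j\neq0$, and put
\[
\Sigma=\sum_{i\le n}\frac1{|Q_i|},\qquad A=D_j+\sum_{l<j}\frac{D_l}{d(c_l)} .
\]
Let $\tilde u_0=u_0+\xi$, $\tilde u_{i+1}=G(\tilde u_i)-h$ and $\widetilde Q_i=\prod_{l<i}G'(\tilde u_l)$. If $\eps=|\xi|+\Sigma|h|$ satisfies $\eps A\le1/\ell$, then for $i\le n$,
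\[
|\tilde u_i-u_i|\le2\eps|Q_i|,\qquad e^{-1/10}\le\widetilde Q_i/Q_i\le e^{1/10},
\]
and $|\tilde u_i-u_i|\le d(u_i)/2$ for $i<n$.
\end{lemma}

\begin{proof}
Suppose that the first bound holds for all $i<k$, where $k\le n$. For such $i$, consider the oscillation of $\log|G'|$ between $u_i$ and $\tilde u_i$. If $i=n_l$, then $|\tilde u_i-u_i|\le d(c_l)/2$, and by \eqref{local} the oscillation is at most $12\eps D_l/d(c_l)$. If $n_{l-1}<i<n_l$, then $d(u_i)=1$ and $|\tilde u_i-u_i|\le2\eps D_l/\mu\le1/2$. By Lemma~\ref{flight}, the oscillations for these $i$ add up to at most $2\eps D_l/\mu$. The total is at most $12\eps A+2\eps A/\mu\le1/10$.

This gives the bound on $\widetilde Q_k/Q_k$. By the mean value theorem, with $z_i$ between $u_i$ and $\tilde u_i$,
\[
\tilde u_k-u_k=\xi\prod_{i<k}G'(z_i)-h\sum_{l=1}^k\prod_{l\le i<k}G'(z_i).
\]
The modulus of this is at most $e^{1/10}\eps|Q_k|$, which completes the induction.
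\end{proof}

\begin{definition}
Let $x\in W$ and $d=d(x)>0$. An integer $r\ge1$ is a \emph{recovery time} for $x$ if
\[
r\le2d^{-1/100},\qquad|(R^r)'(x)|\ge2d^{-1/3},
\]
and if $d(R^i(x))\ge d$ and $|(R^i)'(x)|\ge d/\ell$ for $0<i<r$.
\end{definition}

Let $\delta_0=e^{-w/2}$ and $\delta_{k+1}=\delta_k^{31/30}$. By Lemma~\ref{expand} and \eqref{local}, every $x\in W$ with $d(x)\ge\delta_0^4$ has recovery time $1$ or $2$.

\begin{lemma}\label{blocks}
Let $0<\delta\le\delta_0$ and $L=2\delta^{-1/100}$. Suppose that every point of $W$ with $d\ge\delta$ has a recovery time. Let $x\in W$, and let $n\le\infty$ be the first index with $d(R^n(x))<\delta$. Then
\begin{align}
|(R^i)'(x)|&\ge2^{i/L-1}\delta/\ell&&\text{for finite }i\le n,\label{b1}\\
|(R^n)'(x)|&\ge2^{n/L}d(x)^{-1/3}&&\text{if }1\le n<\infty.\label{b2}
\end{align}
In particular, $\sum_{i\le n}|(R^i)'(x)|^{-1}\le4L\ell/\delta\le\delta^{-2}$.
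\end{lemma}

\begin{proof}
Cut the $R$-orbit into consecutive blocks, each lasting a recovery time of its first point. Inside a block $d\ge\delta$, so a finite $n$ is the end of a block. Each block has length at most $L$ and expands by at least $2$, and the first one expands by at least $2d(x)^{-1/3}$. An unfinished block contributes a factor at least $\delta/\ell$.
\end{proof}

We can now state the exclusion rule. It says that a critical orbit does not skip a scale when it approaches a critical point. Let $j_k\le\infty$ be the least $j\ge1$ with $d(c_j)<\delta_k$. The rule is
\begin{equation}
\text{for both critical points, either }j_k=\infty\text{ or }d(c_{j_k})\ge\delta_{k+1}.\tag{$C_k$}
\end{equation}

\begin{lemma}\label{induction}
Let $k\ge0$, and suppose that $(C_i)$ holds for all $i<k$. Then:
\begin{enumerate}
\item[(i)] every $x\in W$ with $d(x)\ge\delta_k$ has a recovery time;
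\item[(ii)] for both critical points, $D_{j_i}\ge\delta_i^{-10}$ whenever $i\le k$ and $j_i<\infty$, and $\sum_{2\le j\le j_k}1/D_j\le\delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We know (i) for $k=0$. We show that (i) implies (ii), and that together they imply (i) for $k+1$.

By \eqref{D} and \eqref{b2}, $D_{j_0}\ge D_2\ge\delta_0^{-10}$. For $i<k$, condition $(C_i)$ allows us to apply \eqref{b2} to $c_{j_i}$ with $\delta=\delta_{i+1}$. As long as the indices are finite, this gives inductively
\[
D_{j_{i+1}}\ge\delta_i^{-10}\delta_i^{-1/3}=\delta_{i+1}^{-10}.
\]
By the last claim of Lemma~\ref{blocks}, the sum in (ii) is at most $\delta_0^8+\sum_i\delta_i^{10}\delta_{i+1}^{-2}\le\delta_0$. This proves (ii).

Now let $\delta_{k+1}\le d=d(x)<\delta_0^4$, and let $c_*$ be the critical point nearest to $x$. Choose $i$ with $\delta_{i+1}<d^{1/4}\le\delta_i$. Then $i\le k$ and $\delta_i^{-10}>d^{-2}$. Let $j\ge1$ be the least index with
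\[
D_{j+1}\ge d^{-3/2}.
\]
It exists and satisfies $j<j_i$. This follows from (ii) if $j_i<\infty$, and from \eqref{b1} otherwise. Applying \eqref{b1} to $c_1$ with $\delta=\delta_i$, we get
\[
d^{-3/2}>D_j\ge\mu\,2^{(j-1)/L-1}d^{1/4}/\ell,\qquad L\le2d^{-1/400}.
\]
Hence $j\le d^{-1/200}$. Since $d(c_l)\ge d^{1/4}$ for $l\le j$, it follows that
\[
2d^2\sum_{l\le j}\frac{D_l}{d(c_l)}\le2jd^{1/4}\le d^{1/5}.
\]
By \eqref{local}, Lemma~\ref{perturb} therefore applies with $\tilde u_0=G(x)$, $h=0$ and $n=n_j$. It gives $|\tilde u_n-c_j|\le d^{1/5}d(c_j)$, and so $|G'(\tilde u_n)|\ge e^{-1/10}|G'(c_j)|$.

Because $D_{j+1}>D_j$, we have $|G'(c_j)|>1$. Thus $|c_j|<c$ and $\tilde u_n\in W$. Define $r$ so that $\tilde u_n$ is the $(r-1)$-th return of $x$ to $W$. Then
\[
|(R^r)'(x)|\ge\frac d3\,e^{-1/5}\mu D_j|G'(c_j)|\ge\frac{\mu d}4D_{j+1}\ge2d^{-1/3}.
\]
For $0<l<r$ the point $R^l(x)$ is one of $\tilde u_0,\dots,\tilde u_n$, so $d(R^l(x))\ge d^{1/4}/2\ge d$. By \eqref{D} and (ii), all of $|Q_0|,\dots,|Q_n|$ are at least $\mu$, so $|(R^l)'(x)|\ge\mu d/4\ge d/\ell$. Finally, by Lemma~\ref{expand}, of any two consecutive returns of $x$ at least one lies in $[-c,c]$, and at that time the critical orbit is in $W$ too. Hence $r\le2j+2\le2d^{-1/100}$, and $r$ is a recovery time.
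\end{proof}

\begin{lemma}\label{exclusion}
The games $b\in\Omega$ that violate some $(C_k)$ have measure $O(\delta_0^{1/75})$.
\end{lemma}

\begin{proof}
Fix $c_*$. Let $B_k$ be the set of $t=ab$, $b\in\Omega$, for which $(C_i)$ holds for all $i<k$ and $(C_k)$ fails at $c_*$. Take $t\in B_k$, and use the notation of Lemma~\ref{perturb} with $j=j_k$.

Applying \eqref{b2} to $c_l$ with $\delta=\delta_k$ gives $D_l\le2^{-(j-l)/L}D_j$ for $l<j$. Thus
\[
A\le D_j(1+2L/\delta_k)\le5D_j\delta_k^{-101/100}.
\]
Let $J(t)$ be the interval of all $t+h$ with $|h|<\delta_k^{51/50}/(\Sigma D_j)$. The critical orbit for the parameter $t+h$ is the sequence $\tilde u_i$ with $\xi=-h$. On $J(t)$ we have $\eps A\le10\delta_k^{1/100}\le1/\ell$, so Lemma~\ref{perturb} applies.

The terms $1/Q_i$ with $i\le n_1$ are positive and add up to at least $\tau$. By \eqref{D} and Lemma~\ref{induction}, the other terms of $\Sigma$ add up to at most $(T+1)\delta_0\le\tau/100$. Therefore, throughout $J(t)$,
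\begin{equation}\label{transversal}
\Big|\frac{d\tilde u_n}{dh}\Big|=\Big|\widetilde Q_n\sum_{i\le n}\frac1{\widetilde Q_i}\Big|\ge\frac12\Sigma D_j .
\end{equation}

Lemma~\ref{perturb} also gives $d(\tilde u_i)\ge\delta_k/2>\delta_{k+1}$ for $i<n$, and $d(\tilde u_n)\le\delta_{k+1}+4\delta_k^{51/50}<\delta_k$. Suppose that $t+h\in B_k$. The first $\tilde u_i$ with $d<\delta_k$ then has $d<\delta_{k+1}$, so it must be $\tilde u_n$. The set $\{d<\delta_{k+1}\}$ has measure $4\delta_{k+1}$, and \eqref{transversal} yields
\[
|B_k\cap J(t)|\le\frac{8\delta_{k+1}}{\Sigma D_j}=4\delta_k^{1/75}|J(t)| .
\]
Since $\Sigma D_j\ge1$, the intervals $J(t)$ lie in $(-1,a+1)$. Every compact subset of the Borel set $B_k$ is covered by finitely many of them, with no point covered more than twice. Hence $|B_k|\le8\delta_k^{1/75}(a+2)$. It remains to sum over $k$ and $c_*$ and to divide by $a$.
\end{proof}

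\begin{proposition}\label{stochastic}
If $b\in\Omega$ satisfies $(C_k)$ for all $k$, then $b$ is stochastic.
\end{proposition}

\begin{proof}
The indices $j_k$ increase strictly as long as they are finite. By Lemma~\ref{induction} and \eqref{D}, $\sum_i1/|Q_i|<\infty$ for both critical points, so (B) applies. Also, every noncritical point of $W$ has a recovery time.

Let $Y$ be one of the sets in (B), with $|Y|>0$. Push forward the normalized Lebesgue measure on $Y$ and take Ces\`aro averages. By (B) their densities are uniformly integrable, so a subsequence converges weakly in $L^1$. The limit $\nu$ is an invariant probability measure carried by $Y$, and $\nu(A)\le C|A|^{1/3}/|Y|$. It is ergodic because $G$ is ergodic on $Y$. The bound on $\nu$ shows that $\log|G'|$ and $d^{-1/50}$ are $\nu$-integrable.

Every orbit visits $W$, so $\nu(W)>0$. Take a $\nu$-typical $x\in W$ and cut its orbit into blocks as in Lemma~\ref{blocks}. Suppose that the first $s$ blocks start at $x_1,\dots,x_s$ and take $n$ iterates of $G$ in total. By the Cauchy-Schwarz inequality and Birkhoff's theorem,
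\[
n\le2(T+1)\sum_{i\le s}d(x_i)^{-1/100}\le2(T+1)\Big(s\sum_{i<n}d(G^i(x))^{-1/50}\Big)^{1/2}\le K\sqrt{sn},
\]
with $K$ independent of $s$. Hence $|(G^n)'(x)|\ge2^s\ge2^{n/K^2}$, and $\int\log|G'|\,d\nu>0$.

The points that are equidistributed with respect to $\nu$ and have this Lyapunov exponent form a set of positive Lebesgue measure in $Y$. This set is completely invariant up to a countable set, so it has full measure in $Y$. Since every orbit enters $X$, the game is stochastic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{regular}, every game in $\Omega_+\cap I_{p/q}$ is regular with period $q$. All of $\Omega_-$ is stochastic except for a set of measure $O(\ell^{-1/40})$. For $\kappa\le M$ this follows from Lemmas~\ref{start} and~\ref{exclusion} and Proposition~\ref{stochastic}. For $\kappa>M$ the set $\Omega_-$ is itself that small. Since no game is both regular and stochastic, Lemma~\ref{count} gives all the claims for $\sigma>0$. For $\sigma=0$ they follow from $\Omega_-=(0,1)$.
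\end{proof}

\subsection{Many resources and heterogeneous agents}

We now fix the memory loss and let the game be arbitrary. There are finitely many populations, with $N$ strategies in total. Two distinct strategies of the same population are called \emph{rivals}. At the profile $x$, strategy $i$ costs $C_i(x)+\theta_i$, where $C$ is of class $C^1$ and $\theta\in\R^N$. Population $k$ has memory loss $\sigma_k\in(0,1)$ and intensity of choice $a\alpha_k$, where $\alpha_k>0$. The vector $y$ of discounted cumulative costs, which we call scores, evolves by
\[
\Phi_a(y)=\Lambda y+C(\pi_a(y))+\theta .
\]
Here the diagonal matrix $\Lambda$ multiplies the scores of population $k$ by $\lambda_k=1-\sigma_k$. In the profile $\pi_a(y)$, that population uses strategy $i$ with probability proportional to $e^{-a\alpha_ky_i}$.

\begin{theorem}\label{many}
There is a set $Z\subset\R$ of Hausdorff dimension zero, depending only on $C$ and the $\sigma_k$, with the following property. Suppose that $\theta_i-\theta_{i'}\notin Z$ for all rivals $i,i'$. Then for all large $a$ the map $\Phi_a$ has a finite family of attracting periodic orbits, with number and periods bounded independently of $a$, such that in each bounded set the initial scores not attracted to them have measure $O((\log a)/a)$. The constant depends on the game, the populations and the bounded set.
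\end{theorem}

In a congestion game rivals use different sets of resources. The hypothesis therefore holds for almost every choice of constant terms in the resource costs.

\begin{proof}
Let $e(y)$ be the pure profile in which each population uses its lowest-score strategy, with ties broken by index. Put $\Phi(y)=\Lambda y+C(e(y))+\theta$ and $\bar\lambda=\max_k\lambda_k$. We use the maximum norm. Write $y=z+\zeta$ with $\zeta=(I-\Lambda)^{-1}\theta$. The maps $\Phi$ for all $\theta$ then combine into the single map
\[
(z,\zeta)\mapsto\big(\Lambda z+C(e(z+\zeta)),\,\zeta\big).
\]
It preserves the cube $[-\rho,\rho]^{2N}$ for every integer $\rho>\|C\|_\infty/\min_k\sigma_k$.

We first count the itineraries, that is, the sequences of pure profiles, that occur in this cube. Fix $n$ and a point $(z,\zeta)$, and perturb the point by $(\xi,\omega)$. At time $j<n$, the difference between the scores of rivals $i,i'$ in population $k$ is a constant determined by the first $j$ profiles, plus
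\[
\lambda_k^j(\xi_i-\xi_{i'})+(\omega_i-\omega_{i'}).
\]
Only finitely many constants occur. For small perturbations, the itinerary of length $n$ is therefore determined by the signs of the displayed expressions. Each of them is monotone in $j$. So a neighborhood of the point carries at most $M_n=(2(n+1)^2)^{N^2}$ itineraries of length $n$. By compactness, the same holds for every subset of the cube of sufficiently small diameter. Points with a common itinerary do not move apart, so the cube carries at most $K_nM_n^s$ itineraries of length $sn$, with $K_n$ independent of $s$. As $n$ is arbitrary, the number of itineraries grows subexponentially.

Let $Y_n$ be the closure of the set of values of $z$ at time $n$. It is covered by $e^{o(n)}$ cubes of side $2\rho\bar\lambda^n$. These sets decrease, and their intersection $Y$ has Hausdorff dimension zero. Let $Z$ consist of the numbers $\sigma_k(z_{i'}-z_i)$, taken over all $\rho$, all $z\in Y$, and all rivals $i,i'$ in each population $k$.

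Let $\theta$ satisfy the hypothesis, and choose $\rho\ge|\zeta|$. No point of $Y+\zeta$ has a tie between rivals. So there are $n$ and $\eps>0$ such that rival scores differ by more than $3\eps$ on the forward invariant set $U=\Phi^n(\zeta+[-\rho,\rho]^N)$. Choose a finite set $F\subset U$ that is $\eps'$-dense in $U$, where $\eps'=(1-\bar\lambda)\eps/2$. For each $f\in F$ choose $\gamma(f)\in F$ within $\eps'$ of $\Phi(f)$.

On the closed ball $B_f$ of radius $\eps$ about $f$, the profile $e$ is constant and $\Phi_a\to\Phi$ in $C^1$. For large $a$, the map $\Phi_a$ therefore contracts $B_f$ into the interior of $B_{\gamma(f)}$. Each cycle of $\gamma$ gives an attracting periodic orbit, and these orbits attract all the balls. Their number and their periods are at most the size of $F$.

Finally, a given bounded set is mapped into $U$ by some iterate $\Phi^{n'}$. Remove from it neighborhoods of width $O((\log a)/a)$ of finitely many hyperplanes, so that rival scores differ by at least $2(\log a)/(a\min_k\alpha_k)$ during the first $n'$ steps of $\Phi$. For the remaining points, induction gives $|\Phi_a^j(y)-\Phi^j(y)|=O(1/a)$ for $j\le n'$. Hence $\Phi_a^{n'}(y)$ lies in one of the balls.
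\end{proof}

\section{Conclusions}

For typical trajectories, memory loss prevents chaos much earlier than the Li-Yorke criterion indicates. With two resources, the amount needed is of order $(\log a)/a$. Below this scale nearly every game is observably chaotic, above it nearly every game locks onto a cycle, and on it the two behaviors divide the games in the proportions $1-P(\kappa)$ and $P(\kappa)$. The result is asymptotic, and our error term is too weak to give numerical predictions at moderate $a$.

For general games we proved less. Theorem~\ref{many} assumes a fixed memory loss, and its exceptional set of initial conditions is shown to be small, but not to be null. Whether this set is null, and how the critical memory loss depends on the number of resources, remain open.

\end{document}
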